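# A Short Convergence Proof for the Dennis-Wolkowicz Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Han proved that the Dennis-Wolkowicz method with the Wolfe line search satisfies $\liminf\|g_k\|=0$ when the objective function is convex, twice continuously differentiable and bounded below, and its Hessian is bounded on the initial level set. We give a short, self-contained proof under the same hypotheses. The Dennis-Wolkowicz matrix is bounded above by the Hoshino matrix, whose trace formula contains a complete square. This comparison reduces the theorem to a single one-step inequality for the function $\mathrm{Tr}(B)-\ln\det(B)$, with no case distinctions.

**Keywords:** unconstrained optimization, Dennis-Wolkowicz method, Hoshino update, Wolfe line search, global convergence

## 1. Introduction

To solve the problem $\min_{x\in R^n}f(x)$, a quasi-Newton method starts from a point $x_1$ and a symmetric positive definite matrix $B_1$, and takes the steps

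$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k .$$

Here $g_k=\nabla f(x_k)$, and $\lambda_k>0$ comes from a line search. Put

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,$$
$$a_k=y_k^TB_k^{-1}y_k,\qquad b_k=y_k^Ts_k,\qquad h_k=s_k^TB_ks_k .$$

The updates of the Broyden family are

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{h_k}+\frac{y_ky_k^T}{b_k}+(1-\phi_k)h_kv_kv_k^T,\qquad v_k=\frac{y_k}{b_k}-\frac{B_ks_k}{h_k}. \tag{1}$$

The choice $\phi_k=1$ gives the BFGS update, $\phi_k=0$ gives the DFP update, and $\phi_k=h_k/(h_k+b_k)$ gives the update of Hoshino [7]. The Dennis-Wolkowicz (DW) update [4] takes

$$\phi_k=\phi_k^{DW}:=\frac{1}{b_k/h_k+1-b_k^2/(a_kh_k)}. \tag{2}$$

Powell [11] established the global convergence of the BFGS method with the Wolfe line search on smooth convex functions. Byrd, Nocedal and Yuan [3] extended his result to parameters that stay in a fixed closed subinterval of $(0,1]$. This theory does not cover (2), which can exceed 1 and can come arbitrarily close to 0. Closeness to 0 is a real concern: Liu, Wang, Wen, Yuan and Zhang [8] recently showed that the DFP method with Wolfe steps can fail on a strongly convex function.

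Han and Liu [6] proved the global convergence of the DW method on uniformly convex functions. Liu and Han [9, Theorem 4] then proved that $\liminf\|g_k\|=0$ for convex functions satisfying Assumption H below. Theirs is the only earlier proof of this theorem that we know. It estimates the terms of the trace of (1) separately, through eleven lemmas, three auxiliary theorems and two corollaries. It distinguishes cases according to the size of $\phi_k$, of $|y_k^Tg_k|$ and of $b_k/h_k$.

In this paper we prove the same theorem without estimating those terms separately. The bound $\phi_k^{DW}\ge h_k/(h_k+b_k)$ appears in [9, Lemma 5(c)] as a scalar estimate. Our main observation is that it should be used as a matrix inequality. It says that the DW matrix lies below the Hoshino matrix, and in the trace of the latter the cross term $y_k^TB_ks_k$ is absorbed into a square. After that, the triangle inequality and $\ln t\le t-1$ do the rest.

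The other ingredients are known, and we reprove what we use. The use of traces and determinants goes back to Powell [11], and the function $\mathrm{Tr}(B)-\ln\det(B)$ is due to Byrd and Nocedal [2]. Ding, Jin, Yang and Zhou [5] applied this function to the BFGS method without strong convexity, and our Lemma 5 is an analogue of their one-step BFGS inequality. The description of the DW update as a rank-one correction followed by a BFGS update comes from [4]. The resulting determinant formula is also in [6] and [9, Lemma 8].

## 2. Preliminaries

Our hypotheses are those of [9].

**Assumption H.** The function $f$ is convex, twice continuously differentiable and bounded below. There is a constant $M$ with $\|\nabla^2f(x)\|\le M$ on the level set $D=\{x: f(x)\le f(x_1)\}$ of the starting point.

Write $\delta_k=-g_k^Ts_k$. The Wolfe conditions, with $0<c_1\le c_2<1$, then read

$$f(x_k)-f(x_{k+1})\ge c_1\delta_k,\qquad b_k\ge(1-c_2)\delta_k. \tag{3}$$

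If some $g_k$ vanishes, the method stops at a minimizer. We therefore suppose that $g_k\ne0$ for all $k$. Norms are Euclidean, and $A\preceq B$ means that $B-A$ is positive semidefinite. Positive definite matrices are understood to be symmetric.

The first two lemmas are classical.

**Lemma 1** (*see* Powell [11])**.** *Let Assumption H and* (3) *hold. If $x_k\in D$ and $B_k$ is positive definite, then $\delta_k>0$, $b_k>0$, $x_{k+1}\in D$ and*

$$\|y_k\|^2\le Mb_k .$$

**Proof:** We have $\delta_k=\lambda_kg_k^TB_k^{-1}g_k>0$, so (3) gives $b_k>0$ and $x_{k+1}\in D$. Since $f$ and $D$ are convex, the matrix $\bar G=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ satisfies $0\preceq\bar G\preceq MI$. As $y_k=\bar Gs_k$, we get $\|y_k\|^2=s_k^T\bar G^2s_k\le Ms_k^T\bar Gs_k=Mb_k$. □

**Lemma 2** (*see* Pearson [10] *and* Brodlie et al. [1])**.** *If $A$ is positive definite and $b=y^Ts>0$, then its BFGS update*

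$$A_+=A-\frac{Ass^TA}{s^TAs}+\frac{yy^T}{b}$$

*is positive definite, and $\det(A_+)=\det(A)\,b/(s^TAs)$.*

**Proof:** Let $p=A^{1/2}s/\sqrt{s^TAs}$, $q=A^{-1/2}y/\sqrt b$ and $W=I+(q-p)p^T$. Since $\|p\|=1$, we have $WW^T=I-pp^T+qq^T$, and so $A_+=A^{1/2}WW^TA^{1/2}$. Moreover, $\det(W)=p^Tq=\sqrt{b/(s^TAs)}>0$. □

For positive definite $B$, define

$$\psi(B)=\mathrm{Tr}(B)-\ln\det(B).$$

This is the sum of $\mu-\ln\mu$ over the eigenvalues $\mu$ of $B$, so $\psi(B)>0$.

## 3. Results for a single update

In this section we drop the index $k$. We assume only that $B$ is positive definite and that $b=y^Ts>0$, and we denote the right-hand side of (1) by $B(\phi)$. Since $hvv^T$ is positive semidefinite,

$$B(\phi)\preceq B(\phi')\quad\text{whenever }\phi\ge\phi'. \tag{4}$$

**Lemma 3.** *If $h+\tau b>0$, then*

$$B\Big(\frac{h}{h+\tau b}\Big)=B+(1+\tau)\frac{yy^T}{b}-\frac{(Bs+\tau y)(Bs+\tau y)^T}{h+\tau b}. \tag{5}$$

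*The right-hand side is the BFGS update of $A=B+\tau yy^T/b$.*

**Proof:** Substitute $1-\phi=\tau b/(h+\tau b)$ in (1) and expand. On both sides of (5), the coefficients of $Bss^TB$, of $Bsy^T+ys^TB$ and of $yy^T$ are, respectively,

$$-\frac1{h+\tau b},\qquad-\frac{\tau}{h+\tau b},\qquad\frac1b+\frac{\tau h}{b(h+\tau b)} .$$

The last assertion holds because $As=Bs+\tau y$ and $s^TAs=h+\tau b$. □

We use this identity twice. The value $\tau=1-b/a$ gives the DW update and its determinant. The value $\tau=1$ gives the Hoshino update and a bound on the trace.

**Lemma 4.** *The DW update $B_+=B(\phi^{DW})$ is well defined and positive definite, and*

$$\frac{\det(B)}{\det(B_+)}\le\frac hb\Big(1+\frac hb\Big), \tag{6}$$

$$\mathrm{Tr}(B_+)\le\mathrm{Tr}(B)+\frac{2\|y\|^2}{b}-\frac{\|Bs+y\|^2}{h+b}. \tag{7}$$

**Proof:** Take $\tau=1-b/a<1$ and $A=B+\tau yy^T/b$. The matrix $B^{-1/2}AB^{-1/2}$ has $n-1$ eigenvalues equal to 1, and the remaining one is $1+\tau a/b=a/b$. Thus $A$ is positive definite and $\det(A)=\det(B)\,a/b$. In particular $h+\tau b=s^TAs>0$, and (2) reads $\phi^{DW}=h/(h+\tau b)$.

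By Lemmas 2 and 3, $B_+$ is positive definite and

$$\frac{\det(B)}{\det(B_+)}=\frac{h+\tau b}{a}\le\frac{(h+b)h}{b^2},$$

where we used $\tau<1$ and the Cauchy-Schwarz inequality $b^2\le ah$. This is (6).

Since $\tau<1$, we also have $\phi^{DW}\ge h/(h+b)$. Hence (4), together with (5) for the value 1 of its parameter, gives

$$B_+\preceq B+\frac{2yy^T}{b}-\frac{(Bs+y)(Bs+y)^T}{h+b}.$$

Taking traces proves (7). □

**Lemma 5.** *Let $B_+$ be a positive definite matrix satisfying* (6) *and* (7)*. If $\|y\|^2\le Mb$ and $\gamma:=\|Bs\|\sqrt b/h>1$, then*

$$\psi(B_+)\le\psi(B)+2M+2\sqrt M-\ln(2\gamma-2). \tag{8}$$

**Proof:** Put $r=h/b$ and $z=\|Bs+y\|/\sqrt b$. The triangle inequality gives $z\ge\gamma r-\sqrt M$. Also $z^2/(1+r)\ge2z-(1+r)$, because $(z-1-r)^2\ge0$. From (6), (7) and $\ln(1+r)\le r$ we obtain

$$\begin{aligned}
\psi(B_+)-\psi(B)&\le2M-\frac{z^2}{1+r}+\ln r+\ln(1+r)\\
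&\le2M-2(\gamma r-\sqrt M)+(1+r)+\ln r+r\\
&=2M+2\sqrt M-\ln(2\gamma-2)+(1-t+\ln t),
\end{aligned}$$

where $t=(2\gamma-2)r>0$. The last bracket is at most 0. □

## 4. Convergence analysis

**Theorem 1** (Liu and Han [9, Theorem 4])**.** *Let Assumption H hold. For every starting point $x_1$ and every positive definite $B_1$, the DW method with the Wolfe line search either stops at a minimizer or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof:** By Lemmas 1 and 4 and induction, every $x_k$ lies in $D$, every $B_k$ is positive definite, and $\|y_k\|^2\le Mb_k$. Since $f$ is bounded below, the first inequality in (3) gives $\delta_k\to0$. From $B_ks_k=-\lambda_kg_k$, $h_k=\lambda_k\delta_k$ and the second inequality in (3),

$$\gamma_k:=\frac{\|B_ks_k\|\sqrt{b_k}}{h_k}=\frac{\|g_k\|\sqrt{b_k}}{\delta_k}\ge\|g_k\|\sqrt{\frac{1-c_2}{\delta_k}} .$$

Suppose that $\liminf\|g_k\|>0$. Then $\gamma_k\to\infty$, and (8) gives $\psi(B_{k+1})\le\psi(B_k)-1$ for all large $k$. This contradicts $\psi(B_k)>0$. □

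The DW formula entered the proof only through Lemma 4. The argument therefore covers a whole interval of parameters, which contains the Hoshino, BFGS and DW values.

**Corollary 1.** *Under Assumption H and the Wolfe line search, the conclusion of Theorem 1 holds for the update* (1) *with any parameters satisfying*

$$\frac{h_k}{h_k+b_k}\le\phi_k\le\max\{1,\phi_k^{DW}\}\quad\text{for all }k.$$

**Proof:** The lower bound on $\phi_k$ gives (7), as in the proof of Lemma 4. By (4), the upper bound gives $B_{k+1}\succeq B(1)$ or $B_{k+1}\succeq B(\phi_k^{DW})$. Both of these matrices are positive definite and satisfy (6), by Lemmas 2 and 4 respectively. The same is then true of $B_{k+1}$, since the determinant is monotone on positive definite matrices. The proof of Theorem 1 now applies unchanged. □
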